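# The Price of Orthogonal Distinctive Factors in Multi-view Data: A Lower Bound over All Consensus Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition-based generalized canonical correlation analysis (D-GCCA) splits $K$ data views into common and distinctive parts. It places the common variable along the consensus variable of the views and scales it so that one pair of distinctive variables is uncorrelated. We ask whether another definition with these two properties could be easier to estimate. In a Gaussian single-factor model with $n$ samples and strong signals, the squared relative error, minimized over both the definition and the estimator, has order $\min\{K^2\log K/n,\ \sqrt{\log K/n},\ 1\}$. D-GCCA attains this order. The lower bound assumes neither continuity nor symmetry of the definition, and it holds without noise. We also determine the rate when both properties are required only up to a tolerance $\gamma$. For $K\log K\le n$, the rate is $1/n$ when $\gamma\ge K^{-1/2}$, but it is at least of order $\sqrt K/n$ when $\gamma$ is a small constant multiple of $K^{-1/2}$ or less.

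**Keywords:** Common and distinctive variation, expander graph, generalized canonical correlation analysis, minimax lower bound, multi-view data.

## 1 Introduction

Studies in genomics and brain imaging often record several types of data on the same objects. A standard model writes the $p_k\times n$ data matrix of view $k$ as
$$\mathbf Y_k=\mathbf X_k+\mathbf E_k=\mathbf C_k+\mathbf D_k+\mathbf E_k,\qquad k=1,\dots,K, \tag{1}$$
with a common-source matrix $\mathbf C_k$, a distinctive-source matrix $\mathbf D_k$ and noise $\mathbf E_k$. The signal does not determine this split, so each method must define it.

D-GCCA (Shu, Qu and Zhu, 2022), which extends the two-view D-CCA (Shu, Wang and Zhu, 2020), imposes two requirements. The common variable is a multiple of the consensus variable of Carroll (1968), and at least one pair of distinctive variables is uncorrelated. Up to $K(K-1)$ multiples qualify, and D-GCCA takes the one of smallest magnitude. For fixed $K$ and a fixed law of the latent factors, Theorem 5 of Shu, Qu and Zhu (2022) bounds the relative estimation error by
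$$O_P\Big(n^{-1/2}+\sum_{k=1}^K\sqrt{\log p_k/(n\,\mathrm{SNR}_k)}\Big), \tag{2}$$
where $\mathrm{SNR}_k$ is the signal-to-noise ratio of view $k$. Those authors explain the growth in $K$ by the accumulation of denoising errors. Niu and Luo (2026) obtain the same rate for an adaptation of the method.

Sharp lower bounds are known for a different target, the subspace shared exactly by all views in the JIVE model (Lock et al., 2013). Yang and Ma (2025) show that its optimal error at high signal strength decreases with $K$. Li and Lyu (2025) treat heterogeneous views, and Song, Yang and Ma (2026) determine the two-view minimax rate. All these analyses fix the target in advance. They leave open whether the growth in (2) comes from the noise, from the multiple that D-GCCA chooses, or from the two requirements themselves.

We answer this question by minimizing over the target as well as the estimator. Our contributions are as follows.

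- We prove a lower bound for every decomposition that meets the two requirements. It grows like $K^2\log K/n$ until $K\asymp(n/\log n)^{1/4}$ and then has order $\sqrt{\log K/n}$, even when the signals are observed exactly.
- We show that D-GCCA attains this bound. Noise enters through the worst view, with no sum over views and no factor $\log p_k$.
- We find the optimal rate when the requirements are relaxed. It drops by a factor of at least order $\sqrt K$ as the tolerance passes the scale $K^{-1/2}$.

Section 2 defines the class of decompositions, Section 3 gives the estimators and rates, and Section 4 concludes. All proofs are in Appendix A.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and max norms. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the standard deviation of a centered random variable. The all-ones matrix is $\mathbf J$, and $\lambda_i$ is the $i$th largest eigenvalue. A pair $e=\{j,k\}$ of views also indexes an entry of a symmetric matrix or an edge of a graph on $\{1,\dots,K\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

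## 2 Methodology

### 2.1 Model and consensus variable

Let $\mathcal R$ be the set of $K\times K$ correlation matrices with off-diagonal entries in $[1/4,3/4]$ and $\lambda_2\le1$. Fix a noise level $\eta>0$.

**Assumption 1.** Model (1) satisfies the following conditions.

(i) $\mathbf X_k=\mathbf B_k\mathbf z_k^\top$, where $\mathbf z_1,\dots,\mathbf z_K\in\mathbb R^n$ hold $n$ independent copies of $(z_1,\dots,z_K)\sim N(\mathbf 0,\mathbf R)$ with $\mathbf R\in\mathcal R$.

(ii) The deterministic vectors $\mathbf B_k\in\mathbb R^{p_k}$ satisfy $\|\mathbf B_k\|^2\ge(n+p_k)/(n\eta)$.

(iii) The noise is independent of the signals. Each $\mathbf E_k$ has i.i.d. centered Gaussian columns whose covariance has spectral norm at most 1.

For pervasive factors, where $\|\mathbf B_k\|^2\asymp p_k\gtrsim n$, one can take $\eta\asymp1/n$. Since $\lambda_2\le1$, D-GCCA has exactly one stage in this model.

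Let $\boldsymbol a$ be the positive leading eigenvector of $\mathbf R$ with $\|\boldsymbol a\|^2=\lambda_1$, and put $\boldsymbol\omega=\boldsymbol a/\lambda_1$. The consensus variable is $w=\sum_k\omega_kz_k$. It has unit variance, and $\operatorname{cov}(z_k,w)=a_k$. The residual covariance $\mathbf S=\mathbf R-\boldsymbol a\boldsymbol a^\top$ satisfies $\mathbf S\boldsymbol a=\mathbf 0$. For $e=\{j,k\}$, define
$$q_e(t)=\operatorname{cov}(z_j-tw,\,z_k-tw)=t^2-(a_j+a_k)t+R_e=(t-a_j)(t-a_k)+S_e. \tag{3}$$
The common variable of D-GCCA is $tw$, where $t$ has the smallest magnitude among the roots of all the $q_e$.

### 2.2 Admissible decompositions

**Definition 1.** A *rule* assigns to each $\mathbf R\in\mathcal R$ a linear combination $c$ of $z_1,\dots,z_K$. It is *$\gamma$-admissible* if, for every $\mathbf R\in\mathcal R$,
$$\min_t\|c-tw\|\le\gamma\qquad\text{and}\qquad\min_{j<k}|\operatorname{cov}(z_j-c,\,z_k-c)|\le\gamma .$$
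The rule defines $\mathbf C_k=\mathbf B_k\mathbf c^\top$ and $\mathbf D_k=\mathbf X_k-\mathbf C_k$, where $\mathbf c$ is the sample vector of $c$.

For $\gamma=0$, this retains the consensus direction and constraint (O.2) of Shu, Qu and Zhu (2022), and drops their selection constraints (C.1) and (C.2). A rule may be discontinuous, may treat the views unequally, and may depend on $n$.

Fix a view $k$. Let $\mathcal E_\gamma$ be the infimum of all $\varepsilon$ for which some $\gamma$-admissible rule and some estimator satisfy
$$\Pr\big(\|\widehat{\mathbf C}_k-\mathbf C_k\|_F^2>\varepsilon\|\mathbf X_k\|_F^2\big)\le1/10$$
under every law obeying Assumption 1.

## 3 Estimation

### 3.1 Estimators

Let $\mathcal R^+$ be the set of correlation matrices within $1/32$ of $\mathcal R$ in the max norm. Define $\boldsymbol a$, $\boldsymbol\omega$ and $q_e$ on $\mathcal R^+$ as above, and put $a_*=\min_ka_k$.

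**Lemma 1.** *For $\mathbf R\in\mathcal R^+$ and $0\le\gamma\le1$, the equation*
$$\min_eq_e(t)+\min\{\gamma,\sqrt\gamma\,(a_*-t)\}=0$$
*has a unique solution $t_\gamma(\mathbf R)\le a_*$. It is positive, and $t_0(\mathbf R)$ is the D-GCCA coefficient. If $\mathbf R,\mathbf R'\in\mathcal R^+$ and $\|\mathbf R-\mathbf R'\|_{\max}\le u$, then*
$$\|\boldsymbol\omega-\boldsymbol\omega'\|_1\lesssim\frac{\|\mathbf R-\mathbf R'\|_2}{K},\qquad\|\boldsymbol a-\boldsymbol a'\|_\infty\lesssim u,\qquad|t_\gamma(\mathbf R)-t_\gamma(\mathbf R')|^2\lesssim\frac{u^2}{u+\gamma+K^{-2}}.$$

Let $\widehat\sigma_k\widehat{\mathbf u}_k\widehat{\mathbf v}_k^\top$ be the rank-one singular value approximation of $\mathbf Y_k$, with signs chosen so that $\widehat{\mathbf v}_1^\top\widehat{\mathbf v}_k\ge0$. Set $\widehat R_{jk}=\widehat{\mathbf v}_j^\top\widehat{\mathbf v}_k$, and compute $\widehat{\boldsymbol a}$ and $\widehat{\boldsymbol\omega}$ from $\widehat{\mathbf R}$. We use
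$$\widehat{\mathbf C}_k=\widehat\alpha\,\widehat\sigma_k\widehat{\mathbf u}_k\Big(\sum_j\widehat\omega_j\widehat{\mathbf v}_j\Big)^\top, \tag{4}$$
and set $\widehat{\mathbf C}_k=\mathbf 0$ if $\widehat{\mathbf R}\notin\mathcal R^+$. Depending on the tolerance, $\widehat\alpha$ is $t_0(\widehat{\mathbf R})$, $t_{\gamma/2}(\widehat{\mathbf R})$ or $\widehat a_1$. The first choice is a version of the D-GCCA estimator that needs neither soft thresholding nor knowledge of which $q_e$ have real roots.

### 3.2 Minimax rates

Put $\delta=\min\{1,\sqrt{\log K/n}\}$ and $\psi_0=\min\{K^2\delta^2,\delta\}$.

**Theorem 1.** *For all $n\ge1$ and $K\ge2$,*
$$\psi_0\lesssim\mathcal E_0\lesssim\psi_0+\eta .$$
*The upper bound is attained with the D-GCCA rule.*

Thus no change to (C.1) and (C.2) can improve the order of the error when $\eta\lesssim\psi_0$. When $\eta\to0$, uniformly consistent estimation is possible if and only if $\log K=o(n)$.

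**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. If $K\ge 2$, $K\log K\le n$ and $0\le\gamma\le1/20$, then $\psi_\gamma\lesssim\mathcal E_\gamma\lesssim\psi_\gamma+\eta$ in each of the cases*
$$\psi_\gamma=\begin{cases}\psi_0, & \text{(i)}\ \ \gamma\le\kappa\delta,\\[2pt] \min\{K^2,1/\gamma\}/n, & \text{(ii)}\ \ \delta/\kappa\le\gamma\le\kappa K^{-1/2},\\[2pt] 1/n, & \text{(iii)}\ \ \gamma\ge K^{-1/2}.\end{cases}$$
*Moreover, $\mathcal E_\gamma\gtrsim\sqrt K/n$ for every $\gamma\le\kappa K^{-1/2}$.*

The condition $\lambda_2\le1$ already forces some residual covariance to be at most $K^{-1/2}$ in magnitude. Theorem 2 shows that asking for a sufficiently small constant fraction of this automatic level costs a factor of at least order $\sqrt K$.

### 3.3 Additional remarks

**Remark 1.** The lower bounds hold even if the estimator observes all the $\mathbf X_k$, so they also apply to $\mathbf D_k$. They pass to any multi-factor model that contains ours. All bounds hold in the spectral norm with the same proofs. They do not contradict (2), which is a pointwise statement for fixed $K$. They show that its term $n^{-1/2}$ cannot be made uniform in $K$.

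**Remark 2.** The factor $K^2$ has a simple informal explanation. Suppose that two views share a loading $a_*$ that is a fixed amount below the other loadings. Their pairs with the other views can have roots within $O(1/K)$ of $a_*$. Their own pair has the root $a_*-\sqrt{-S_e}$, which becomes the smallest root when $-S_e\asymp K^{-2}$. At that point its derivative in $S_e$ has order $K$.

The main work is to show that no rule can avoid such pairs. An estimable rule cannot jump across a gap between roots, and this makes its choices a monotone function of a graph on the views. Expander graphs force that function to be nonconstant. We then find many pairs that the rule must follow, and move all of them to the unstable position.

**Remark 3.** Two older ideas guide this argument. Continuous selections of finitely many linear functions have max–min representations (Bartels, Kuntz and Scholtes, 1995). Computing a Boolean function under noise requires redundancy logarithmic in its sensitivity (Dobrushin and Ortyukov, 1977; Gács and Gál, 1994). Neither result is invoked below. The final testing step is the usual $\chi^2$ mixture method (Tsybakov, 2009).

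## 4 Conclusion

The two requirements that define D-GCCA fix the best attainable dependence on the number of views, and D-GCCA attains it. Our upper bounds concern the Gaussian single-factor model. We have not optimized constants, and Theorem 2 does not determine the rate in the constant-factor windows around $\gamma\asymp\delta$ and $\gamma\asymp K^{-1/2}$.

## Appendix A. Theoretical Proofs

### A.1 Upper bounds

**Proof of Lemma 1.** On $\mathcal R^+$ we have $\lambda_1\ge1+7(K-1)/32$ and $\lambda_2\le1+(K-1)/32$. Hence $\lambda_1\asymp\lambda_1-\lambda_2\asymp K$, $\|\boldsymbol\omega\|\lesssim K^{-1/2}$ and $1\le\|\boldsymbol\omega\|_1\lesssim1$. The Davis–Kahan and Weyl inequalities give $\|\boldsymbol\omega-\boldsymbol\omega'\|\lesssim K^{-3/2}\|\mathbf R-\mathbf R'\|_2$, which implies the first bound. The second follows from $\boldsymbol a=\mathbf R\boldsymbol\omega$.

The same identity gives $a_k\ge7/32$. Also $a_k\le1$ and $a_*^2\le\lambda_1/K\le57/64$. Choose $j$ with $a_j=a_*$. Row $j$ of $\mathbf S\boldsymbol a=\mathbf 0$ reads
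$$\sum_{k\ne j}a_kS_{jk}=-a_*(1-a_*^2).$$
So some $k$ has $-q_{jk}(a_*)=-S_{jk}\gtrsim1/K$.

For $x\ge0$, let $\Phi(x)$ be the left side of the equation at $t=a_*-x$, and let $\phi(x)=x^2+\min\{\gamma,\sqrt\gamma x\}$. By (3),
$$\Phi(x)-\phi(x)=\min_{j<k}\{q_{jk}(a_*)+x(a_j+a_k-2a_*)\},$$
which is nondecreasing. Thus $\Phi$ is strictly increasing. We also have $-\Phi(0)\gtrsim1/K$, $\Phi(a_*)>0$, and $\Phi(x)\le\Phi(0)+4x$ on $[0,1]$. Hence $\Phi$ has a unique zero $x$, and $1/K\lesssim x<a_*$. When $\gamma=0$, every $q_e$ is positive to the left of $t_0(\mathbf R)>0$, so $t_0(\mathbf R)$ is the root of smallest magnitude.

Let $x'\ge x$ be the zero for $\mathbf R'$. The functions $\Phi$ for $\mathbf R$ and $\mathbf R'$ differ by $O(u)$ on $[0,1]$. Since $\phi'(y)\ge\max\{2y,\sqrt\gamma\}$ almost everywhere,
$$u\gtrsim\Phi(x')-\Phi(x)\ge(x'-x)\max\{x'+x,\sqrt\gamma\}\gtrsim(x'-x)\max\{x'-x,K^{-1},\sqrt\gamma\}.$$
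Together with $|a_*-a_*'|\lesssim u$, this gives the last bound. ∎

**Proof of the upper bounds in Theorems 1 and 2.** We may assume that $\delta$ and $\eta$ are below a small constant. Otherwise the claimed bound is $\gtrsim1$, and $\widehat{\mathbf C}_k=\mathbf 0$ suffices for the D-GCCA rule. Constants below are chosen so that all failure probabilities sum to at most $1/10$.

Write $\mathbf X_k=\sigma_k\mathbf u_k\mathbf v_k^\top$ with $\mathbf v_k=\mathbf z_k/\|\mathbf z_k\|$, and put $\widetilde R_{jk}=\mathbf v_j^\top\mathbf v_k$. By Bernstein's inequality, the event
$$\mathcal G=\{\|\widetilde{\mathbf R}-\mathbf R\|_{\max}\le C\delta,\ \min_k\|\mathbf z_k\|^2\ge n/2\}$$
has probability at least $0.99$. The Gaussian norm bound gives $\|\mathbf E_k\|_2\lesssim\sqrt{n+p_k}\lesssim\sigma_k\sqrt\eta$ for all $k$. By the Weyl and Wedin inequalities, $\widehat\sigma_k/\sigma_k-1$, $\widehat{\mathbf u}_k-\mathbf u_k$ and $\widehat{\mathbf v}_k-\mathbf v_k$ are $O(\sqrt\eta)$, up to a common sign that cancels in (4).

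Projecting $\widehat\sigma_k\widehat{\mathbf v}_k=\mathbf Y_k^\top\widehat{\mathbf u}_k$ orthogonally to $\mathbf v_k$ now gives
$$\widehat{\mathbf v}_k=\mathbf v_k+\boldsymbol\xi_k+O(\eta),\qquad\boldsymbol\xi_k=(\mathbf I-\mathbf v_k\mathbf v_k^\top)\mathbf E_k^\top\mathbf u_k/\sigma_k .$$
Given the signals, $\mathbf v_j^\top\boldsymbol\xi_k$ is centered Gaussian with variance at most $2\eta/n$ on $\mathcal G$. Therefore
$$\|\widehat{\mathbf R}-\widetilde{\mathbf R}\|_{\max}\lesssim\eta+\delta\sqrt\eta. \tag{5}$$

Since $E(\widetilde R_e-R_e)^2\lesssim1/n$, Markov's inequality and Lemma 1 give $\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|_1\lesssim n^{-1/2}+\sqrt\eta$. Markov's inequality also gives $\sum_j\omega_j\big|\|\mathbf z_j\|/\|\mathbf z_k\|-1\big|\lesssim n^{-1/2}$. For a rule $c=\alpha w$ with $\alpha,\widehat\alpha\in[0,1]$, it follows that
$$\|\widehat{\mathbf C}_k-\mathbf C_k\|_F/\|\mathbf X_k\|_F\lesssim|\widehat\alpha-\alpha|+n^{-1/2}+\sqrt\eta .$$
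It remains to bound $|\widehat\alpha-\alpha|$.

*Theorem 1 and case (i).* Take $\alpha=t_0(\mathbf R)$ and $\widehat\alpha=t_0(\widehat{\mathbf R})$. Lemma 1 with $u\asymp\delta+\eta$ gives $|\widehat\alpha-\alpha|^2\lesssim\psi_0+\eta$.

*Case (ii).* Put $\widetilde t=t_{\gamma/2}(\widetilde{\mathbf R})$. On $\mathcal G$, the polynomials of $\mathbf R$ satisfy $|\min_eq_e(\widetilde t)|\le\gamma/2+O(\delta)\le\gamma$. So every value of $\widetilde t$ on $\mathcal G$ is an admissible coefficient for $\mathbf R$.

Write the factor sample as $\mathbf R^{1/2}\mathbf G$, with $\mathbf G$ a standard Gaussian matrix. Each $\mathbf z_k$ is 1-Lipschitz in $\mathbf G$ for the Frobenius norm. By Lemma 1, $\widetilde t$ is Lipschitz on $\mathcal G$ with constant $O(\{n(\gamma+K^{-2})\}^{-1/2})=O(\sqrt{\psi_\gamma})$. Extend it to all $\mathbf G$ with the same constant and apply the Gaussian Poincaré inequality. On a subevent of $\mathcal G$ of probability at least $0.98$, $\widetilde t$ then lies in a fixed interval of length $O(\sqrt{\psi_\gamma})$.

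Define $\alpha(\mathbf R)$ to be any value of $\widetilde t$ on that subevent. For $\widehat\alpha=t_{\gamma/2}(\widehat{\mathbf R})$, Lemma 1 and (5) give $|\widehat\alpha-\widetilde t|^2\lesssim\eta+\eta\delta^2/\gamma\lesssim\eta$.

*Case (iii).* Take $\alpha=a_1$, so that $q_{1k}(\alpha)=S_{1k}$. Since $\mathbf S^2\preceq\mathbf S$, we have $\sum_{k\ne1}S_{1k}^2\le S_{11}-S_{11}^2\le1/4$. Some $|S_{1k}|$ is therefore at most $K^{-1/2}$, and the rule is admissible. Finally,
$$|\widehat a_1-a_1|\le\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|_1+\sum_j\omega_j|\widehat R_{1j}-R_{1j}|\lesssim n^{-1/2}+\sqrt\eta$$
by (5) and Markov's inequality. ∎

### A.2 A lemma on graphs

In A.2 and A.3, $K$ exceeds a large absolute constant $K_0$, and $s=\lfloor K^{1/5}\rfloor$. For a small absolute constant $\kappa_1$, the numbers $g\ge0$ and $h>0$ satisfy
$$10g\le h\le\kappa_1,\qquad\text{and}\quad h\le\kappa_1K^{-1/2}\ \text{ if }g>1/K. \tag{6}$$

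Let $\mathbf P_0=(\mathbf J-\mathbf I)/(K-1)$. Let $\mathcal P$ be the convex set of symmetric matrices $\mathbf P$ with zero diagonal, unit row sums and $\|\mathbf P-\mathbf P_0\|_2\le1/4$.

For a symmetric $\mathbf A$ with zero diagonal and row sums $r_j$, let $\Pi(\mathbf A)$ have zero diagonal and entries
$$\Pi(\mathbf A)_{jk}=A_{jk}-x_j-x_k,\qquad x_j=\frac1{K-2}\Big(r_j-\frac{\sum_ir_i}{2(K-1)}\Big).$$
The map $\Pi$ is linear, $\Pi(\mathbf A)$ has zero row sums, and $\Pi(\mathbf J-\mathbf I)=\mathbf 0$. The vector $(x_j)$ has norm at most $\sqrt K\|\mathbf A\|_2/(K-2)$. This bound and the formula for $x_j$ give
$$\|\Pi(\mathbf A)\|_2\le4\|\mathbf A\|_2,\qquad\|\Pi(\mathbf A)-\mathbf A\|_{\max}\le4\max_j|r_j|/K. \tag{7}$$

Let $\mathbf A_G$ be the adjacency matrix of a graph $G$. Given $b,\beta>0$, call $G$ *tame* if
$$b\|\Pi(\mathbf A_G)\|_2\le1/20\quad\text{and}\quad b\|\Pi(\mathbf A_G)-\mathbf A_G\|_{\max}\le\beta.$$
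Call a tame $G$ *forcing* if, for some $b'\ge b$, the matrix $\mathbf P_0+b'\Pi(\mathbf A_G)$ lies in $\mathcal P$ and all its entries on non-edges are below $-2g$.

**Lemma 2.** *There are $b$ and $\beta$ satisfying*
$$\max\Big\{g,\frac1{K-1}\Big\}\le\beta\le K^{-1/2},\quad\max\{\beta,h\}\le10^{-7}b,\quad b\le\frac1{16},\quad\frac{\beta^2}b\lesssim h+K^{-2}, \tag{8}$$
*with the following property. Let $F$ map tame graphs to $\{-1,0,1\}$, and suppose that*

1. *$F(\emptyset)=0$;*
2. *$F(G')=F(G)$ whenever $G\subseteq G'$ and $F(G)\ne0$;*
3. *$F(G)\ne0$ for every forcing $G$.*

*Then there are a tame $G$ with $F(G)=0$, a sign $\varsigma$, and a set $T$ of $s$ non-edges such that $G+e$ is tame and $F(G+e)=\varsigma$ for all $e\in T$.*

**Proof.** Start with the empty graph and propose distinct edges one at a time. Add a proposed edge if $F$ remains zero, and reject it otherwise. Stop at the $2s$-th rejection. If this happens, property 2 shows that adding any rejected edge to the final graph makes $F$ nonzero, and $s$ of these values agree.

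It therefore suffices to arrange the proposals so that two conditions hold. First, the current graph is always tame, also after adding one proposed or previously rejected edge. Second, finishing with fewer than $2s$ rejections produces a forcing graph, which would contradict property 3.

*Case $g\le1/K$.* Put $d=4\cdot10^6$, $b=1/\{80(d+2)\}$ and $\beta=2/K$. Then (8) holds. By (7), every graph of maximum degree at most $d+2$ is tame.

By Friedman (2008), for all large $K$ there is a simple $d$-regular graph $H$ on $K$ vertices whose eigenvalues, apart from the largest, have magnitude at most $3\sqrt d$. First propose all edges of $H$, and let $V_1$ be the set of endpoints of the rejected ones.

Then, for each such rejected edge and each of its two endpoints $j$, propose edges from $j$ to fresh vertices until one is accepted. A vertex is fresh if it is outside $V_1$, has no $H$-neighbor in $V_1$, and has not been used in this second phase. Only $O(s)$ vertices are ever excluded, so fresh vertices remain available. All graphs considered have maximum degree at most $d+2$.

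Suppose that the procedure finishes with a graph $G$. Its degrees are $d$ or $d+1$. The rejected edges of $H$ lie in the subgraph induced on $V_1$, which has norm at most $3\sqrt d+4sd/K$. The added edges form disjoint stars, of norm at most $\sqrt d$. Hence
$$\|\mathbf A_G-(d/K)(\mathbf J-\mathbf I)\|_2\le8\sqrt d,\qquad\|\Pi(\mathbf A_G)\|_2\le32\sqrt d.$$
On a non-edge $e$,
$$\Pi(\mathbf A_G)_e\le-\frac{2d}{K-2}+\frac{K(d+1)}{(K-1)(K-2)}\le-\frac d{2K}.$$
Take $b'=10/d$. Then $b'\|\Pi(\mathbf A_G)\|_2\le1/4$, and the entries of $\mathbf P_0+b'\Pi(\mathbf A_G)$ on non-edges are at most $1/(K-1)-5/K<-2g$. So $G$ is forcing.

*Case $g>1/K$.* Put $\beta=20h$, $b=10^7\beta$ and $\pi_0=10^{-8}$. Again (8) holds. Give the pairs independent uniform labels in $[0,1]$, and let $H_x$ consist of the pairs with label at most $x$. With probability tending to one, the following hold for all $x=i\pi_0/K$, $1\le i\le K$:

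- $\|\mathbf A_{H_x}-x(\mathbf J-\mathbf I)\|_2\lesssim\sqrt K$;
- $H_x\setminus H_{x-\pi_0/K}$ has maximum degree at most $\sqrt K$;
- all degrees of $H_{\pi_0}$ are $(1+o(1))\pi_0K$.

The first statement holds because a symmetric matrix with independent centered entries bounded by 1 has norm $O(\sqrt K)$ with probability at least $1-4e^{-K}$ (Vershynin, 2018, Corollary 4.4.8). The other two follow from Chernoff bounds.

Fix such labels and propose the edges of $H_{\pi_0}$ in increasing order of label. Every graph $G$ considered is an initial segment with at most $2s$ edges deleted. By (7), $\|\Pi(\mathbf A_G)\|_2\lesssim\sqrt K$ and $b\|\Pi(\mathbf A_G)-\mathbf A_G\|_{\max}\le8\pi_0b\le\beta$. So $G$ is tame when $\kappa_1$ is small.

If the procedure finishes, all degrees are $(1+o(1))\pi_0K$. With $b'=b$, the entries on non-edges are at most $1/(K-1)-b\pi_0/2=1/(K-1)-h<-2g$. So the final graph is forcing. ∎

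### A.3 A lower bound for every selection of a root

Call $t$ a *$g$-root* of $\mathbf R$ if $|q_e(t)|\le g$ for some pair $e$. A *selection* is any function $\alpha$ on $\mathcal R$ such that $\alpha(\mathbf R)$ is a $g$-root of $\mathbf R$. It is *$\epsilon$-estimable* if some possibly randomized function $\widehat\alpha$ of $\mathbf z_1,\dots,\mathbf z_K$ satisfies $\Pr(|\widehat\alpha-\alpha(\mathbf R)|>\epsilon)\le1/5$ for all $\mathbf R\in\mathcal R$.

**Proposition 1.** *Under (6), there is $\ell\gtrsim h/\sqrt{h+K^{-2}}$ such that every $\epsilon$-estimable selection satisfies*

*(a) $\epsilon>\ell/2$ if $nh^2\le(\log K)/400$;*

*(b) $\epsilon\gtrsim\ell/(1+h\sqrt n)$ in all cases.*

**Proof.** Take $b$ and $\beta$ from Lemma 2, and set
$$x_0=10^3\beta/\sqrt b,\qquad\ell=\sqrt{x_0^2+h/4}-\sqrt{x_0^2+h/8}.$$
By (8), $h/\sqrt{h+K^{-2}}\lesssim\ell\le\sqrt b/10$. Assume that $\epsilon\le\ell/2$, since otherwise both claims hold.

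*Step 1: the selection cannot cross a gap.* If the sample laws under $\mathbf R$ and $\mathbf R'$ are within $1/2$ in total variation, then $\widehat\alpha$ is within $\epsilon$ of both targets with positive probability. Hence
$$|\alpha(\mathbf R)-\alpha(\mathbf R')|\le2\epsilon. \tag{9}$$
Consider a continuous path of positive definite matrices in $\mathcal R$. Suppose that a closed interval of length at least $\ell$ contains no $g$-root of any matrix on the path. Subdividing the path and applying (9) shows that $\alpha$ stays on one side of this interval.

*Step 2: a family of correlation matrices.* Let $\mathbf P\in\mathcal P$, $W\subseteq\{1,\dots,K\}$ and $|\theta|\le\sqrt b/100$. Put $a_k=\sqrt{1/2+\theta}$ on $W$ and $a_k=\sqrt{1/2-\theta}$ off $W$. Define
$$\nu_k=\sqrt{1-a_k^2},\qquad\mathbf N=\operatorname{diag}(\nu_k),\qquad\mathbf R(\mathbf P,\theta)=\boldsymbol a\boldsymbol a^\top+\mathbf N(\mathbf I-\mathbf P)\mathbf N .$$
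The product $a_k\nu_k$ does not depend on $k$, so the second term annihilates $\boldsymbol a$. Its other eigenvalues lie in $[1/3,1]$, because $\nu_k^2\in[0.49,0.51]$ and the nonzero eigenvalues of $\mathbf I-\mathbf P$ lie in $[0.75,1.3]$. Also $|P_e|\le0.26$. Hence $\mathbf R(\mathbf P,\theta)$ lies in $\mathcal R$, has smallest eigenvalue at least $1/3$, and has loadings $\boldsymbol a$. By (3),
$$q_{jk}(t)=(t-a_j)(t-a_k)-\nu_j\nu_kP_{jk}. \tag{10}$$
The set $W$ plays no role when $\theta=0$.

Use the coordinate $y=(t-2^{-1/2})/\sqrt b$. Suppose that $\|\mathbf P-b\mathbf A\|_{\max}\le4\beta$ for some $\mathbf A$ with entries in $[0,2]$. Since $|a_k-2^{-1/2}|\le|\theta|$ and $|\nu_j\nu_k-1/2|\le|\theta|$, equation (10) gives $|q_e(t)/b-y^2+A_e/2|\le0.03$ for $|y|\le1$. Consequently,
$$|y|\le1\ \text{ and }\ |q_e(t)|\le g\quad\Longrightarrow\quad|2y^2-A_e|\le0.1. \tag{11}$$
In particular, there is no $g$-root with $|y|\in[0.4,0.6]$ if $\mathbf A$ has no entry in $(0,1)$. There is none with $|y|\in[0.8,0.9]$ if $\mathbf A$ has no entry in $(1,2)$.

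*Step 3: the selection defines a monotone function of graphs.* For tame $G$, let $\mathbf P_G=\mathbf P_0+b\Pi(\mathbf A_G)$, and let $y$ be the coordinate of $\alpha(\mathbf R(\mathbf P_G,0))$. Set $F(G)=0$ if $|y|<0.4$ and $F(G)=\operatorname{sign}(y)$ if $|y|>0.6$. By (11), one of these cases occurs. We verify the three properties in Lemma 2. With $\theta=0$, a $g$-root satisfies $|2by^2-P_e|\le2g$ for some $e$.

For the empty graph this gives $2by^2\le3\beta$, so $F(\emptyset)=0$.

Next let $G\subseteq G'$ be tame with $F(G)=\varsigma\ne0$. Follow $\mathbf P=\mathbf P_0+b\Pi(\mathbf A)$ as $\mathbf A$ moves along the three segments
$$\mathbf A_G\ \to\ 2\mathbf A_G\ \to\ \mathbf A_G+\mathbf A_{G'}\ \to\ \mathbf A_{G'} .$$
Tameness keeps $\mathbf P$ in $\mathcal P$ and within $3\beta$ of $b\mathbf A$ entrywise, so Step 1 and (11) apply.

- On the first segment no entry of $\mathbf A$ lies in $(0,1)$, so $\varsigma y>0.6$ throughout. At its end all entries are 0 or 2, so $\varsigma y>0.9$.
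- On the second segment no entry lies in $(1,2)$, so $\varsigma y>0.9$ throughout.
- On the third segment no entry lies in $(0,1)$, so $\varsigma y>0.6$ at the end.

Thus $F(G')=\varsigma$.

Finally, let $G$ be forcing, and move linearly from $\mathbf P_G$ to $\mathbf P_0+b'\Pi(\mathbf A_G)$. Entries on edges stay above $0.99b$, and entries on non-edges stay at most $2\beta$. So no $g$-root has $|y|\in[0.4,0.6]$ along the way. At the end the non-edges have no $g$-roots at all, so $|y|>0.6$ there. By Step 1, $F(G)\ne0$.

Lemma 2 now supplies $G$, $\varsigma$ and $T$.

*Step 4: the hypotheses.* Let $W$ be the set of endpoints of $T$. Choose disjoint sets $U,V$ outside $W$, each of size $m=\lfloor K/3\rfloor$. For a pair $e=\{j,k\}\subseteq W$ with $j<k$, define
$$\boldsymbol\phi_j=\mathbf 1_{\{j\}}-\mathbf 1_U/m,\qquad\boldsymbol\zeta_k=\mathbf 1_{\{k\}}-\mathbf 1_V/m,\qquad\boldsymbol\Delta_e=\boldsymbol\phi_j\boldsymbol\zeta_k^\top+\boldsymbol\zeta_k\boldsymbol\phi_j^\top,$$
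where $\mathbf 1_U$ denotes the indicator vector of $U$. The matrix $\boldsymbol\Delta_e$ has zero diagonal, zero row sums and norm at most 2. Its entry is 1 at $e$, zero at every other pair in $W$, and at most $1/m$ in magnitude elsewhere.

Put $\theta=\varsigma\sqrt b/100$ and $\tau=x_0^2/(1/2-\theta)$. By (8), $\tau\le\beta$. Define
$$\mathbf P^*=\mathbf P_G+\sum_{e\subseteq W,\ e\notin G}\{\tau-(\mathbf P_G)_e\}\boldsymbol\Delta_e .$$
Every non-edge inside $W$ now has entry exactly $\tau$. The sum has at most $2s^2$ terms, with coefficients of magnitude at most $3\beta$. Its norm is at most $12\beta s^2=o(1)$, and it changes each remaining entry by at most $6\beta s^2/m\le\beta$.

For $e\in T$ and $0\le u\le b$, the matrix $\mathbf P^*+u\boldsymbol\Delta_e$ therefore lies in $\mathcal P$. Since $b/m\le\beta$, its entries other than $e$ are within $4\beta$ of those of $b\mathbf A_G$. Set
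$$\mathbf R^0=\mathbf R(\mathbf P^*,\theta),\qquad\mathbf R^e=\mathbf R(\mathbf P^*+h\boldsymbol\Delta_e,\theta)=\mathbf R^0-h\mathbf N\boldsymbol\Delta_e\mathbf N\quad(e\in T).$$
We claim that
$$|\alpha(\mathbf R^e)-\alpha(\mathbf R^0)|>\ell\qquad\text{for all }e\in T. \tag{12}$$

Write $t=\sqrt{1/2+\theta}+\varsigma x$. Let $\mathcal J$ be the interval on which $x\ge0$ and $h/8\le x^2-x_0^2\le h/4$. It has length $\ell$ and lies in $\{|y|\le0.02\}$. For the matrices $\mathbf R(\mathbf P^*+u\boldsymbol\Delta_e,\theta)$ and $x\ge\sqrt{x_0^2+h/8}$, equations (10) and (11) give four facts.

1. A pair inside $W$ with entry $\tau$ has $q=x^2-x_0^2\ge h/8>g$.
2. A non-edge not contained in $W$ has $q\ge x_0|\theta|-0.51\cdot4\beta>g$. Here we use that the two loadings differ by at least $|\theta|$ and that $x_0|\theta|=10\beta$.
3. An edge of $G$ has no $g$-root with $|y|\le0.6$.
4. If $u\ge h$, the pair $e$ has $q\le h/4-0.49h<-g$ on $\mathcal J$.

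Move linearly from $(\mathbf P_G,0)$ to $(\mathbf P^*,0)$ and then to $(\mathbf P^*,\theta)$. By Step 1 and (11) with $\mathbf A=\mathbf A_G$, the value $\alpha(\mathbf R^0)$ has $|y|<0.4$. Facts 1–3 then force $x<\sqrt{x_0^2+h/8}$ at $\alpha(\mathbf R^0)$.

Next move from $(\mathbf P_{G+e},0)$ to $(\mathbf P^*+b\boldsymbol\Delta_e,0)$ and then to $(\mathbf P^*+b\boldsymbol\Delta_e,\theta)$. By Step 1 and (11) with $\mathbf A=\mathbf A_{G+e}$, the selection keeps $\varsigma y>0.6$, so it lies beyond $\mathcal J$. Now decrease $u$ from $b$ to $h$. By facts 1–4, $\mathcal J$ contains no $g$-root on this last segment. Step 1 gives $x>\sqrt{x_0^2+h/4}$ at $\alpha(\mathbf R^e)$. This proves (12).

*Step 5: proof of (b).* Cut the segment from $\mathbf R^0$ to one $\mathbf R^e$ into $M$ equal pieces. All matrices on it have smallest eigenvalue at least $1/3$, and $\|\mathbf R^e-\mathbf R^0\|_F\lesssim h$. Adjacent sample laws therefore have Kullback–Leibler divergence $O(nh^2/M^2)$. By Pinsker's inequality, (9) applies to each piece for some $M\asymp1+h\sqrt n$. Then (12) gives $\ell<2\epsilon M$.

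*Step 6: proof of (a).* Put $\mathbf L=(\mathbf R^0)^{-1/2}\mathbf N$, $\mathbf M_e=\mathbf L\boldsymbol\Delta_e\mathbf L^\top$ and $\Gamma_{ef}=\operatorname{tr}(\mathbf M_e\mathbf M_f)$ for $e,f\in T$. For $e=\{j<k\}$ and $f=\{j'<k'\}$,
$$\operatorname{tr}(\boldsymbol\Delta_e\boldsymbol\Delta_f)=2(1_{j=j'}+1/m)(1_{k=k'}+1/m).$$
This Gram matrix has norm at most $3+4s/m\le4$. Since $\|\mathbf L\|_2^2\le2$, we get $\|\boldsymbol\Gamma\|_2\le16$. Hence $|\Gamma_{ef}|\le16$ and $\sum_{e,f}|\Gamma_{ef}|\le16s^{3/2}$.

Let $\Lambda_e$ be the likelihood ratio of the sample under $\mathbf R^e$ against $\mathbf R^0$. Gaussian integration gives
$$E_0(\Lambda_e\Lambda_f)=\det(\mathbf I-h^2\mathbf M_e\mathbf M_f)^{-n/2}.$$
Write $\mathbf M_e=\mathbf Q_e\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\mathbf Q_e^\top$ with $\mathbf Q_e=\mathbf L(\boldsymbol\phi_j,\boldsymbol\zeta_k)$. Reduction to a $2\times2$ determinant yields
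$$\det(\mathbf I-h^2\mathbf M_e\mathbf M_f)=1-h^2\Gamma_{ef}+h^4\det(\mathbf Q_e^\top\mathbf Q_f)^2\ge1-h^2\Gamma_{ef}.$$
Since $h$ is small, $E_0(\Lambda_e\Lambda_f)\le\exp(nh^2|\Gamma_{ef}|)$.

Now use $\exp(x)\le1+x\exp(x)$ and $nh^2\le(\log K)/400$. The uniform mixture of the alternatives satisfies
$$\chi^2\le\frac1{s^2}\sum_{e,f}nh^2|\Gamma_{ef}|\,K^{1/25}\le\frac{K^{1/25}\log K}{\sqrt s}\le1 .$$
So the mixture is within $1/2$ of the null law in total variation. By (12), however, the event $\{|\widehat\alpha-\alpha(\mathbf R^0)|>\epsilon\}$ has probability at most $1/5$ under the null and at least $4/5$ under the mixture. This contradicts the assumption $\epsilon\le\ell/2$. ∎

### A.4 Lower bounds in Theorems 1 and 2

Fix a $\gamma$-admissible rule with $\gamma\le1/20$, and an estimator that achieves error $\varepsilon$ in the definition of $\mathcal E_\gamma$. Allow the estimator to observe all signals. Relabel the views so that $k=1$.

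Write $c=\alpha_0w+v$ with $v\perp w$ and $\|v\|\le\gamma$. For $e=\{i,j\}$,
$$\operatorname{cov}(z_i-c,z_j-c)=q_e(\alpha_0)-\operatorname{cov}(v,z_i+z_j)+\|v\|^2 .$$
So some pair has $|q_e(\alpha_0)|\le4\gamma\le1/5$. Since $q_e\ge1/4$ outside $(0,2)$, we have $\alpha_0\in(0,2)$. Also $0\le\|c\|-\alpha_0\le\gamma$, and $|q_e'|\le5$ on $[0,2.05]$. Hence $\alpha(\mathbf R)=\|c\|$ is a selection with $g=9\gamma$.

*The bound $\varepsilon\gtrsim1/n$.* Take $\mathbf R=(\mathbf I+\mathbf J)/2$, for which $a_k^2\le3/4$. The inequality $q_e(\alpha_0)\le1/5$ gives $\alpha_0\ge0.15$. Write $c=\vartheta z_1+c'$ with $c'$ in the span of $z_2,\dots,z_K$. The distance from $w$ to the span of $z_1$ is at least $1/2$, so $\|c'\|\ge\alpha_0/2-\gamma\ge1/40$.

Compare the loadings $\mathbf B_1$ and $(1+u)\mathbf B_1$, where $u=0.1/\sqrt n$. Since $(\mathbf R^{-1})_{11}\le2$, the two laws have Kullback–Leibler divergence at most $3nu^2/2$, and so are within $0.1$ in total variation. As functions of the signal matrices, the two targets differ by $u\mathbf B_1\mathbf c'^\top$.

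Under the first law, the estimator has error at most $\varepsilon$ for both targets with probability at least $0.7$. By exchangeability of $z_1$ and $c'/\|c'\|$, the event $\|\mathbf c'\|\ge\|\mathbf z_1\|/40$ has probability at least $1/2$. These events intersect, so $u/40\le2\sqrt\varepsilon$.

This proves case (iii). It also proves all the other lower bounds when $K\le K_0$, since they are then of order at most $1/n$.

*The case $K>K_0$.* Fix the loadings and the noise law, so that the data can be simulated from $\mathbf z_1,\dots,\mathbf z_K$. Put $\widehat\alpha=\|\widehat{\mathbf C}_1\|_F/\|\mathbf X_1\|_F$. With probability at least $0.9$, it is within $\sqrt\varepsilon$ of $\|\mathbf c\|/\|\mathbf z_1\|$. With probability at least $0.9$, this ratio is within $O(n^{-1/2})$ of $\|c\|$. Since $\varepsilon\gtrsim1/n$, the selection $\alpha$ is $O(\sqrt\varepsilon)$-estimable.

Let $\kappa_2=\min\{\kappa_1,1/20\}$ and $\kappa\le\kappa_2/90$. Note that $K\log K\le n$ implies $\delta\le K^{-1/2}$. Each of the following choices of $h$ then satisfies (6).

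- For Theorem 1 and case (i), take $h=\kappa_2\delta$. Proposition 1(a) gives $\varepsilon\gtrsim\delta^2/(\delta+K^{-2})\asymp\psi_0$.
- For case (ii), take $h=90\gamma$, so that $h\sqrt n\ge1$. Proposition 1(b) gives $\varepsilon\gtrsim1/\{n(\gamma+K^{-2})\}\asymp\psi_\gamma$.
- For the last claim of Theorem 2, take $h=\kappa_2K^{-1/2}$, so that $h\sqrt n\ge\kappa_2$. Proposition 1(b) gives $\varepsilon\gtrsim\sqrt K/n$. ∎
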